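\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\VP}{V^{\mathrm{Poi}}}

\title{Optimal Stopping with Self-Exciting Stopping Opportunities:\\ When Clustering Hurts and What a Timetable Is Worth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon optimal stopping of a non-negative reward when stopping is possible only at the points of a linear Hawkes process that is independent of the reward. The process has a bounded kernel with branching ratio $n<1$, and is either stationary or started at its mean intensity. We compare the value with two benchmarks. The first is the value under Poisson arrivals with the same mean rate. The ratio of the two values lies between $1-n$ and $1+n$, and both bounds are sharp. We give a necessary and sufficient condition for the ratio to be at most one for every reward. For an exponential kernel, the condition is that the mean arrival rate does not exceed the decay rate. The second benchmark is an agent who is told all arrival times in advance. She gains at most a factor $1+1/(1-n)$, which is sharp over kernels and rewards. For the kernel $\beta e^{-\alpha t}$ with baseline rate $\psi$, we determine her largest gain over all rewards, up to universal constants and for all parameter values. With $L=1+\log^+(\alpha/\max\{\alpha-\beta,\psi\})$, it is a factor of order $L^{1/2}$ in stationarity and of order $L^{2/3}$ when the intensity starts at its mean.
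\end{abstract}

\section{Introduction}

Optimal stopping at randomly arriving opportunities has been studied mainly for Poisson arrivals, following Dupuis and Wang (\cite{DW02}). It describes, for example, an owner who can sell an asset only when a buyer appears; see \cite{L12} for diffusion rewards and \cite{ST26} for Erlang waiting times.

Under Poisson arrivals, one buyer says nothing about the next. Dekker, Laeven, Schoenmakers and Vellekoop (\cite{DLSV}) remove this restriction with simulation-based methods. In a real options example, they let buyers arrive according to a self-exciting Hawkes process (\cite{H71}) and keep the mean arrival rate fixed. They find numerically that clustering lowers the option value, and they attribute the loss to the risk in the arrival times.

This paper takes up two questions raised by that experiment. Does self-excitation lower the value for \emph{every} reward? And how much can be lost merely by not knowing the arrival times? For the second question, we give the agent a \emph{timetable}: the opportunities stay where they are, but are announced at time zero. Throughout, the reward is non-negative, has a finite horizon and is independent of the arrivals. It need not be Markovian. The Hawkes kernel is bounded and has branching ratio $n<1$, and the process is stationary or started at its mean intensity.

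The first question has a negative answer. Self-excitation can lower the value by a fraction arbitrarily close to $n$, but it can raise it by as much. The reason is that the agent can recognize a quiet market and accept a modest reward while she still has the chance. We characterize the Hawkes processes for which a gain over Poisson arrivals is impossible. For an exponential kernel with decay rate $\alpha$ and mean arrival rate $\lambda$, the condition is $\lambda\le\alpha$. Both univariate specifications in \cite{DLSV} have $\lambda=\alpha$, so they lie exactly on the boundary.

The second question asks for a prophet inequality. Let $S=1/(1-n)$ be the mean cluster size. A timetable multiplies the value by at most $1+S$, and no smaller constant works for all kernels. Exponential kernels behave very differently. At $\lambda=\alpha$, the worst-case factor grows like $(\log S)^{1/2}$ in stationarity. If the intensity starts at its mean, as in \cite{DLSV}, it grows like $(\log S)^{2/3}$, although the mean arrival rate is the same at all positive times.

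For independent observations, the prophet inequality of Krengel, Sucheston and Garling has constant $2$ (\cite{KS78}). This is our constant at $n=0$. Allaart \cite{A07} treats i.i.d.\ offers at Poisson and renewal times. Negative dependence does no harm (\cite{RS87}), whereas arbitrary dependence admits no bound that is uniform in the horizon (\cite{HK92}). Bounds are known for several forms of positive dependence, including linear correlations (\cite{ISW20}), Markov random fields (\cite{LPS24}) and scenario-dependent arrival probabilities (\cite{TW19}); see \cite{C26} for a recent account. We know of no such bound for self-exciting arrivals. The link between branching processes and stopping in \cite{AGS00} concerns independent observations. In the Hawkes dispatching problem of \cite{WP26}, the arrivals generate the reward and stopping is unrestricted.

Our contribution is thus an exact comparison of Hawkes with Poisson opportunities, together with prophet inequalities that are sharp in the senses just described. The upper bounds use an idea from online contention resolution (\cite{A14,FSZ16}): stop at each time with a fixed fraction of the benchmark's probability. What is specific to self-excitation is the choice of the arrivals at which to do so. Our agent selects members of young or weakly excited clusters, where stopping forfeits few later opportunities.

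Section~\ref{sec:model} sets up the problem. Section~\ref{sec:poi} contains the comparison with Poisson arrivals, and Section~\ref{sec:time} the prophet inequalities. Section~\ref{sec:app} returns to the real options example, and Section~\ref{sec:con} concludes. The longer proofs are collected in the Appendix.

\section{Optimal Stopping on Self-Exciting Times}\label{sec:model}

Let $h\ge0$ be a bounded measurable function that vanishes on $(-\infty,0]$, with $n:=\int h<1$. Fix a mean rate $\lambda>0$ and put
\[
\varepsilon:=1-n,\qquad S:=1/\varepsilon,\qquad \psi:=\varepsilon\lambda,\qquad R:=\sum_{k\ge1}h^{*k}.
\]
The function $R$ is bounded and $\int R=S-1$. We use the cluster representation of the Hawkes process $N$ (\cite{HO74}). \emph{Roots} arrive as a Poisson process with intensity $\mu(r)$, and every point $s$ independently has children at the times of a Poisson process with intensity $h(\cdot-s)$. A root and its descendants form a \emph{cluster}. The descendants of $s$ have mean density $R(\cdot-s)$, and $N$ has stochastic intensity $\Lambda_t=\mu(t)+\sum_{s\in N,\,s<t}h(t-s)$.

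We consider two initial conditions:
\[
\text{\emph{stationary start}: }\ \mu\equiv\psi\text{ on }\mathbb{R};\qquad
\text{\emph{mean start}: }\ \mu(r)=\Big(\psi+\lambda\int_r^\infty h\Big)1_{\{r>0\}}.
\]
In both cases $\psi\le\mu\le\lambda$ and $\mu+\mu*R=\lambda$ on $(0,\infty)$, so $\E[\Lambda_t]=\lambda$ for $t>0$. Statements apply to both starts unless one is specified. For the exponential kernel $h(t)=\beta e^{-\alpha t}$, $0<\beta<\alpha$, we have
\begin{equation}\label{eq:exp}
\dd\Lambda_t=\alpha(\psi-\Lambda_t)\dd t+\beta\dd N_t,\qquad n=\beta/\alpha,
\end{equation}
and the mean start corresponds to $\Lambda_{0+}=\lambda$.

\subsection{Problem definition}

A \emph{reward} is a non-negative, progressively measurable process $Z$ on a filtered probability space $(\Omega',(\mathcal{F}_t),\Prob')$ that vanishes after a finite deterministic time and satisfies $\E\int Z_t\dd t<\infty$. We set $Z_\infty=0$. We work on the product of this space and the space carrying $N$, so that $Z$ and $N$ are independent. Let $\mathcal{H}_t$ be the history of $N$ on $(-\infty,t]$.

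A \emph{policy} is a stopping time of $(\mathcal{F}_t\otimes\mathcal{H}_t)$ with values in $(N\cap(0,\infty))\cup\{\infty\}$. A \emph{timetable policy} is defined in the same way, with the filtration $(\mathcal{F}_t\otimes\mathcal{H}_\infty)$. Set
\[
V(Z):=\sup_{\text{policies }\tau}\E[Z_\tau],\qquad V^*(Z):=\sup_{\text{timetable policies }\tau}\E[Z_\tau].
\]
We write $\VP(Z)$ for the value $V(Z)$ under Poisson arrivals with the same rate $\lambda$, that is, for $h=0$. A timetable reveals nothing about the future of $Z$. For a deterministic reward $z$, it gives the prophet's value $V^*(z)=\E[\max_{t\in N,\,t>0}z(t)]$.

We may attach independent uniform variables to each arrival, revealed when it occurs. This does not change the values, as is seen by conditioning on all of them. Given $N$, the parents of the points are independent: a point $t$ is a root with probability $\mu(t)/\Lambda_t$, and a child of $s$ with probability $h(t-s)/\Lambda_t$ (stochastic declustering, \cite{ZOV02}). The agent can therefore generate the genealogy as arrivals occur. From now on, $\mathcal{H}_t$ includes the uniform variables and the genealogy up to time $t$.

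\subsection{Stopping profiles}

Let $\tau$ be a policy or a timetable policy, and put $F_t(\omega'):=\Prob(\tau(\omega',\cdot)\le t)$, where the probability is over the arrivals only. The process $F$ is $(\mathcal{F}_t)$-adapted. It is $\lambda$-Lipschitz, because $\Prob(\tau(\omega',\cdot)\in B)\le\E[N(B)]=\lambda|B|$ for $B\subset(0,\infty)$. We call its predictable density $f_t:=\limsup_{k\to\infty}k(F_t-F_{t-1/k})$ the \emph{profile} of $\tau$. By Fubini's theorem,
\begin{equation}\label{eq:profile}
\E[Z_\tau]=\E\int_0^\infty Z_tf_t\dd t,\qquad 0\le f\le\lambda,\qquad \int_0^\infty f_t\dd t\le1.
\end{equation}
Relations between densities are understood to hold for each $\omega'$ and almost every $t>0$.

An agent who stops at an arrival forfeits its descendants and all later clusters. At lag $u>0$, their mean density is at least
\begin{equation}\label{eq:phi}
\varphi(u):=R(u)+\psi\Big(1+\int_0^uR\Big)=\lambda+R(u)-\psi\int_u^\infty R.
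\end{equation}
We set $\varphi=0$ on $(-\infty,0]$. This observation yields a budget constraint, of the type familiar from the potential theory of stopping distributions (\cite{R71}).

\begin{lemma}\label{lem:profile}
(i) The profile of every policy satisfies $f+\varphi*f\le\lambda$. For Poisson arrivals, this reads $f_t/\lambda+F_t\le1$.

(ii) Let $g\ge0$ be predictable with $g_t/\nu+\int_0^tg\le1$. Then $g$ is the profile of a policy for Poisson arrivals with rate $\nu$. If $\nu=\psi$, it is also the profile of a policy for $N$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:profile}.
\end{proof}

\section{Comparison with Poissonian Arrivals}\label{sec:poi}

The branching ratio bounds the relative effect of self-excitation in both directions.

\begin{theorem}\label{thm:bounds}
Let $\kappa:=\operatorname{ess\,sup}_{u>0}(1-\varphi(u)/\lambda)^+$. For every reward $Z$,
\[
(1-n)\VP(Z)\le V(Z)\le(1+\kappa)\VP(Z)\le(1+n)\VP(Z).
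\]
For each $n\in(0,1)$, the constants $1-n$ and $1+n$ are best possible over all kernels with branching ratio $n$, all rates and all deterministic rewards.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:poi}.
\end{proof}

If $\kappa=0$, no reward benefits from self-excitation. The converse also holds.

\begin{theorem}\label{thm:order}
We have $V(Z)\le\VP(Z)$ for every reward $Z$ if and only if
\begin{equation}\label{eq:hazard}
R(u)\ge\psi\int_u^\infty R\qquad\text{for almost every }u>0.
\end{equation}
If \eqref{eq:hazard} fails, then $V(z)>\VP(z)$ for a deterministic reward of the form $z=a1_{[0,T)}+1_{[T,T+w)}$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:poi}.
\end{proof}

In words, the lag from a point to a typical descendant must have a hazard rate at least as large as the baseline rate $\psi$.

\begin{corollary}\label{cor:exp}
(i) For the exponential kernel, $V\le\VP$ holds for every reward if and only if $\lambda\le\alpha$. For all parameter values, $V\le(1+n(1-\alpha/\lambda)^+)\VP$.

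(ii) If $\int e^{\theta u}h(u)\dd u=\infty$ for all $\theta>0$, then for every $\lambda$ some reward satisfies $V>\VP$.
\end{corollary}
\begin{proof}
In (i), $R(u)=\beta e^{-(\alpha-\beta)u}$, so $\varphi(u)=\lambda+n(\alpha-\lambda)e^{-(\alpha-\beta)u}$. For (ii), condition \eqref{eq:hazard} would give $\int_u^\infty h\le\int_u^\infty R\le(S-1)e^{-\psi u}$.
\end{proof}

\begin{remark}\label{rem:void}
The number of clusters that meet a set $B\subset(0,\infty)$ is Poisson distributed with mean at most $\lambda|B|$. Hence $\Prob(N(B)=0)\ge e^{-\lambda|B|}$. For a deterministic reward, an agent with a timetable therefore never gains from self-excitation. The gain in Theorem~\ref{thm:order} comes from what past arrivals reveal about future ones.
\end{remark}

\section{The Value of a Timetable}\label{sec:time}

For a given arrival process, define
\[
\Gamma:=\sup\{V^*(Z)/V(Z):\ Z\text{ a reward with }V(Z)>0\}.
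\]

\subsection{General kernels}

\begin{theorem}\label{thm:general}
We have $\Gamma\le1+S$. For each $n\in[0,1)$ and $\lambda>0$, the supremum of $\Gamma$ over all kernels with branching ratio $n$ equals $1+S$, even if only deterministic rewards are allowed.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:general}.
\end{proof}

The upper bound is achieved by stopping at roots only. The kernels that make it sharp concentrate near many rationally independent delays, so it is natural to ask what happens for the kernel \eqref{eq:exp}.

\subsection{Exponential kernels}

\begin{theorem}\label{thm:main}
There are universal constants $0<c_1<c_2<\infty$ with the following property. For the exponential kernel with any $0<\beta<\alpha$ and $\psi>0$, let
\[
L:=1+\log^+\frac{\alpha}{\max\{\alpha-\beta,\psi\}}.
\]
Then
\begin{align*}
c_1L^{1/2}&\le\Gamma\le c_2L^{1/2}\qquad\text{under the stationary start},\\
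c_1L^{2/3}&\le\Gamma\le c_2L^{2/3}\qquad\text{under the mean start}.
\end{align*}
The lower bounds hold already for deterministic step-function rewards.
\end{theorem}
\begin{proof}
The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}, using the estimates of Appendix~\ref{app:est}.
\end{proof}

The exponents can be understood informally as follows. There are about $L$ relevant dyadic scales of cluster age, and an agent with a timetable can profit from all of them. Without a timetable, stopping forfeits the future of the current cluster, which is proportional to its excitation. Suppose the agent aims for a fraction $c$ of the timetable's stopping probability at every scale. In stationarity, she can use clusters that are younger, and hence less excited, by a factor $c$. The cost is $c^2$ per scale, which suggests $c^2L\approx1$. Under the mean start, most early arrivals belong to clusters of about the same age. To find enough arrivals, she must accept excitations up to $\sqrt c$ times the typical one, which suggests $c^{3/2}L\approx1$.

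\section{Application to Real Options}\label{sec:app}

In \cite{DLSV}, stopping at time zero is also allowed. For a reward with horizon $T$, the \emph{timing risk} $R_T$ is defined there as the value with an additional sure opportunity at $T$, minus a Bermudan value. The latter depends on the arrivals only through their expected number.

\begin{corollary}\label{cor:app}
Consider the exponential kernel under the mean start, and allow stopping at time zero. Consider rewards with $\E[Z_T]<\infty$ whose filtration satisfies the usual conditions, with $\mathcal{F}_0$ trivial. If $\lambda\le\alpha$, then for every such reward both the value and $R_T$ are at most their counterparts under Poisson arrivals. If $\lambda>\alpha$, both inequalities fail for some deterministic reward.
\end{corollary}
\begin{proof}
Let $Y$ be a c\`adl\`ag version of $\E[Z_T\mid\mathcal{F}_t]$. For $\tau\le T$, optional sampling gives $\E[Z_\tau]=\E[Z_T]+\E[(Z_\tau-Y_\tau)1_{\{\tau<T\}}]$. A sure opportunity at $T$ therefore changes the value to $\E[Z_T]+V((Z-Y)^+1_{[0,T)})$. An opportunity at zero replaces a value $v$ by $\max\{Z_0,v\}$. Now apply Corollary~\ref{cor:exp}. For $\lambda>\alpha$, use the reward $z_w$ of Appendix~\ref{app:poi} with a horizon beyond its support; it satisfies $z_w(0)=\VP(z_w)<V(z_w)$.
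\end{proof}

The univariate Hawkes specifications in \cite[Section~6]{DLSV} have $\alpha=\lambda=1$ and $\beta\in\{0.3,0.9\}$. Without price jumps, the reported option values are $5.69$ and $4.09$, against $6.05$ under Poisson arrivals. By Corollary~\ref{cor:app}, Poisson arrivals are at least as good as either specification for every independent reward. This would no longer be true with a slower decay of the kernel at the same mean rate. The corollary does not cover the specifications in which arrivals and prices interact.

\section{Conclusion}\label{sec:con}

For rewards that are independent of the arrivals, self-excitation changes the value by at most the branching ratio in relative terms. It is never beneficial precisely when \eqref{eq:hazard} holds. Advance knowledge of the arrival times is worth a factor of at most one plus the mean cluster size. For exponential kernels, the worst-case factor is a fractional power of a logarithm, with an exponent that depends on the initial condition.

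The sharpness statements concern the worst case over rewards, and we do not claim that standard option payoffs attain them. The best constants in Theorem~\ref{thm:main}, and the order of $\Gamma$ for power-law kernels, are not determined here.

\appendix
\section{Proofs and Auxiliary Estimates}

We repeatedly apply Mecke's formula (\cite[Chapter~4]{LP17}) to the Poisson process of clusters: given a cluster of the process, the other clusters have the law of the original process.

\subsection{Profiles and pairs}\label{app:profile}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
(i) Fix $\omega'$ and a bounded Borel set $B\subset(0,\infty)$. The point $\tau$, its descendants, and the clusters rooted after $\tau$ are disjoint parts of $N$. Given $\mathcal{H}_\tau$, the last two have mean density
\[
R(t-\tau)+\mu(t)+\int_\tau^t\mu(r)R(t-r)\dd r\ge\varphi(t-\tau),\qquad t>\tau.
\]
Hence $\lambda|B|=\E[N(B)]\ge\int_B(f+\varphi*f)$.

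(ii) Put $G_t=\int_0^tg$. Gronwall's inequality gives $1-G_t\ge e^{-\nu t}$. Accept an arrival at $t$ with probability $g_t/(\nu(1-G_t))\le1$. Given $\omega'$, the accepted arrivals form a Poisson process with intensity $g/(1-G)$, so the first of them has density $g$. For $N$, apply this rule to the roots in $(0,\infty)$, after thinning them to rate $\psi$.
\end{proof}

The last common ancestor of two points $s<t$ in one cluster is either $s$ or an earlier point $r$. Since children form Poisson processes, such pairs in $N$ have mean density at most
\begin{equation}\label{eq:pairN}
\lambda R(t-s)+\lambda\int_{-\infty}^sR(s-r)R(t-r)\dd r.
\end{equation}
Likewise, in a single cluster rooted at zero, pairs $0<s<t$ have mean density
\begin{equation}\label{eq:pairC}
R(s)R(t-s)+R(s)R(t)+\int_0^sR(r)R(s-r)R(t-r)\dd r.
\end{equation}

\subsection{Comparison with Poissonian arrivals}\label{app:poi}

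We use a sure reward followed by a long shot, as in the classical extremal example for the prophet constant $2$. For $T,w>0$, let $I_w=[T,T+w)$, $a_w=1-e^{-\lambda w}$ and
\[
z_w=a_w1_{[0,T)}+1_{I_w}.
\]
Poisson arrivals have independent increments, so $\VP(z_w)=a_w$.

Let $\sigma$ be a policy for $N$ with values in $(0,T)\cup\{\infty\}$. Stop at $\sigma$ if it is finite, and otherwise at the first arrival in $I_w$. This gives
\[
V(z_w)\ge a_w\Prob(\sigma<\infty)+\Prob(N(I_w)>0)-\E[N(I_w);\sigma<\infty].
\]
The density \eqref{eq:pairN} is bounded, and pairs from different clusters have density $\lambda^2$. Thus $\Prob(N(I_w)>0)=\lambda w+O(w^2)$, and
\begin{equation}\label{eq:test}
\liminf_{w\downarrow0}\frac{V(z_w)}{\VP(z_w)}\ge1+\Prob(\sigma<\infty)-\limsup_{w\downarrow0}\frac{\E[N(I_w);\sigma<\infty]}{\lambda w}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Since $\varphi\ge\psi$ on $(0,\infty)$, we have $\kappa\le n$. By Lemma~\ref{lem:profile}(i), the profile of a policy for $N$ satisfies $f/\lambda+(1-\kappa)F\le1$, and hence $f/\lambda+F\le1+\kappa$. So $f/(1+\kappa)$ is a Poisson profile, and \eqref{eq:profile} gives the upper bound. Conversely, if $f$ is a Poisson profile, then $\varepsilon f/\psi+\varepsilon F\le f/\lambda+F\le1$. So $\varepsilon f$ is a profile for $N$, which gives the lower bound.

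To see that $1-n$ is sharp, take $z=1_{[0,T)}$. The first arrival in $(0,T)$ has no parent in $(0,T)$. Counting all arrivals with this property gives
\[
V(z)\le\lambda\int_0^T\Big(1-\int_0^th\Big)\dd t,\qquad\text{while}\qquad\VP(z)=1-e^{-\lambda T}.
\]
Let $\lambda\downarrow0$ and then $T\to\infty$.

To see that $1+n$ is sharp, take $h=(n/\eta)1_{[D,D+\eta)}$ with $0<\eta<D$, and $T=2D$. If $(D-\eta,D+\eta)$ contains no arrival, let $\sigma$ be the first arrival in $[D+\eta,2D)$, if there is one. In all other cases let $\sigma=\infty$. Then
\[
\Prob(\sigma<\infty)\ge1-2\lambda\eta-e^{-\psi(D-\eta)}.
\]
For $w\le\eta$, every arrival in $I_w$ is a root on $\{\sigma<\infty\}$, and $\mu=\psi$ on $I_w$. Hence $\E[N(I_w);\sigma<\infty]=\psi w\Prob(\sigma<\infty)$, and the right side of \eqref{eq:test} equals $1+n\Prob(\sigma<\infty)$. Let $\eta\downarrow0$ and $D\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
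By \eqref{eq:phi}, condition \eqref{eq:hazard} is equivalent to $\kappa=0$, so it is sufficient. Suppose that it fails. Choose $\eta>0$ and $T$ such that $B=\{u\in(0,T):\varphi(u)\le\lambda-2\eta\}$ has positive measure and $\psi\int_T^\infty R\le\eta$.

Let $\sigma$ be the first arrival after zero if that arrival is a root and lies in $T-B$, and let $\sigma=\infty$ otherwise. By Mecke's formula, $\sigma$ has density $g(s)=\mu(s)\Prob(N((0,s))=0)1_B(T-s)$. Remark~\ref{rem:void} shows that $\Prob(\sigma<\infty)>0$.

Given $\sigma=s$, the other clusters form the original Poisson process restricted to clusters that miss $(0,s)$. In particular, those rooted in $(0,s)$ are absent. The conditional mean density of $N$ at $t\ge T$ is therefore at most
\[
R(t-s)+\lambda-\psi\int_{t-s}^tR=\varphi(t-s)+\psi\int_t^\infty R\le\varphi(t-s)+\eta.
\]
It follows that $\E[N(I_w);\sigma<\infty]\le\int_{I_w}\varphi*g+\eta w\Prob(\sigma<\infty)$. The function $\varphi*g$ is continuous, since $\varphi$ is bounded and $g$ is integrable. Moreover, $(\varphi*g)(T)\le(\lambda-2\eta)\Prob(\sigma<\infty)$. So the right side of \eqref{eq:test} is at least $1+\eta\Prob(\sigma<\infty)/\lambda>1$.
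\end{proof}

\subsection{The prophet inequality for general kernels}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By \eqref{eq:profile}, the profile of a timetable policy satisfies $f/\psi+F\le S+1$. By Lemma~\ref{lem:profile}(ii), $f/(1+S)$ is the profile of a policy. Hence $\Gamma\le1+S$.

For sharpness, fix integers $K,m\ge1$, a time $T>6K$ and $\eta\in(0,1)$. Choose $d_1,\dots,d_m\in(1,2)$ linearly independent over $\mathbb{Q}$, and let
\[
h=\frac{n}{m\eta}\sum_{i=1}^m1_{[d_i,d_i+\eta)}.
\]
A cluster $\mathcal{C}$ rooted at zero is then a Galton--Watson tree with Poisson$(n)$ offspring. Each edge independently has a uniform \emph{label} $i\in\{1,\dots,m\}$ and length $d_i+\eta U$, with $U$ uniform on $[0,1)$. We use this description to couple the clusters for all $\eta$.

Let $I=[T,T+\eta)$ and $S_K=1+n+\dots+n^K$. Define
\[
y(s)=1_I(s)+\sum_{k=1}^K\int_Ih^{*k}(t-s)\dd t,\qquad z=y+\eta\psi S_K1_{[0,T/2)}.
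\]
Then $\int y=\eta S_K$. Let $\mathcal{D}$ be the set of sums of at most $K$ of the $d_i$, with repetitions and the empty sum allowed. The function $y$ vanishes outside
\[
A=\bigcup_{d\in\mathcal{D}}A_d\subset(T/2,\infty),\qquad A_d=[T-d-K\eta,\,T-d+\eta],
\]
and $|A|\to0$ as $\eta\downarrow0$.

We have $\varphi\ge R$, and $\varphi(u)\ge\psi S_K$ for $u\ge3K$. Hence $z(s)\le1_I(s)+\int_I\varphi(t-s)\dd t$ for all $s>0$. Integrating Lemma~\ref{lem:profile}(i) over $I$ gives $V(z)\le\lambda\eta$.

With a timetable, take the last arrival in $A$. If there is none, take an arrival in $(0,T/2)$ when possible. The second case contributes at least $\eta\psi S_K(1-e^{-\psi T/2}-\lambda|A|)$. For the first, start from $\E\sum_{s\in N}y(s)=\lambda\eta S_K$ and subtract the arrivals that are followed by another arrival in $A$. Those followed by a point of another cluster account for at most $\lambda\eta S_K\cdot\lambda|A|$. Since $\mu\le\lambda$, those followed by a point of the same cluster account for at most
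\[
\lambda\int y(s)\,\E\sum_{v\in\mathcal{C}}1_{\{s+v'-v\in A\text{ for some }v'\in\mathcal{C},\,v'>v\}}\dd s
\le\lambda\eta S_K\max_{d\in\mathcal{D}}\E[|\mathcal{C}|;E_{d,\eta}].
\]
Here $E_{d,\eta}$ is the event that $s+v'-v\in A$ for some $s\in A_d$ and some $v<v'$ in $\mathcal{C}$.

Suppose that the labels in $\mathcal{C}$ are distinct and that none occurs in $d$. Write $v_0$ for the position of the vertex $v$ at $\eta=0$. On $E_{d,\eta}$ there are $d'\in\mathcal{D}$ and vertices $v,v'$, with $v'$ neither $v$ nor an ancestor of $v$, such that
\[
|d-d'-v_0'+v_0|\le(K+1+|\mathcal{C}|)\eta.
\]
Let $i$ be the label of the edge entering $v'$. The coefficient of $d_i$ in $d-d'-v_0'+v_0$ is negative, so this number is nonzero. There are finitely many triples $(d',v,v')$, so $E_{d,\eta}$ fails for all small $\eta$. A union bound on the labels and dominated convergence now give
\[
\limsup_{\eta\downarrow0}\E[|\mathcal{C}|;E_{d,\eta}]\le e_m:=\E\Big[|\mathcal{C}|\min\Big\{1,\frac{|\mathcal{C}|^2+K|\mathcal{C}|}{m}\Big\}\Big].
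\]
The law of $|\mathcal{C}|$ does not depend on $m$ and has mean $S$, so $e_m\to0$. Altogether,
\[
\liminf_{\eta\downarrow0}V^*(z)/V(z)\ge\varepsilon S_K(1-e^{-\psi T/2})+S_K(1-e_m).
\]
Letting $m,T\to\infty$ and then $K\to\infty$ gives $1+S$.
\end{proof}

\subsection{Estimates for the exponential kernel}\label{app:est}

In the rest of the Appendix we rescale time so that $\alpha=1$. Then
\[
h(t)=ne^{-t},\qquad R(t)=ne^{-\varepsilon t},\qquad L=1+\log^+\min\{S,1/\psi\}=1+\log^+\frac{S}{1\vee\lambda}.
\]
We assume $n\ge3/4$. Otherwise $1\le\Gamma\le5$ by Theorem~\ref{thm:general} and $L\le1+\log4$, so there is nothing to prove. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Note that $R\le1$, and $R\asymp1$ on $(0,2S]$. The density \eqref{eq:pairN} is at most $2\lambda Se^{-\varepsilon(t-s)}$, and the density \eqref{eq:pairC} is at most $2+s$.

Under $\Prob_x$, let $X$ start at $x$, decay according to $\dot X=-X$, and jump by one at rate $nX_{t-}$. The \emph{excitation} $\sum_{s\le t}e^{-(t-s)}$ of a cluster rooted at zero, where the sum runs over its points, has law $\Prob_1$. Its jumps after zero are the non-root points of the cluster.

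\begin{lemma}\label{lem:est}
For $b\in(0,1]$ there are functions $u_t(b)\in(0,b]$ and $k_t(b)>0$ such that, for all $x>0$:
\begin{itemize}
\item[(i)] $\E_x[X_te^{-bX_t}]=xk_t(b)e^{-xu_t(b)}$;
\item[(ii)] $k_t(b)\asymp(1+bt)^{-2}$ for $0\le t\le2S$, and $\int_0^\infty k_t(b)\dd t\le4/b$;
\item[(iii)] $\Prob_x(X\text{ jumps after }t)\le xp(t)$, where $p(t):=u_t(1)\le4/(4+t)$, and $p(t)\lesssim\varepsilon e^{-\varepsilon t}$ for $t\ge S$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Psi(u)=u-n(1-e^{-u})$, and let $u_t=u_t(b)$ solve $\dot u=-\Psi(u)$ with $u_0=b$. The generator of $X$ maps $e^{-ux}$ to $x\Psi(u)e^{-ux}$. Hence $\exp(-u_{t-s}X_s)$, $0\le s\le t$, is a bounded martingale, which gives the usual affine formula $\E_x[e^{-bX_t}]=e^{-xu_t}$ (cf.\ \cite{EGG10}). Differentiating in $b$ gives (i) with $k_t(b)=\partial_bu_t=\Psi(u_t)/\Psi(b)$.

On $[0,1]$ we have $\varepsilon u+u^2/4\le\Psi(u)\le\varepsilon u+u^2/2$. So the derivative of $1/u_t$ lies between $\varepsilon/u_t+1/4$ and $\varepsilon/u_t+1/2$, and
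\begin{equation}\label{eq:u}
\frac{e^{\varepsilon t}}{b}+\frac{e^{\varepsilon t}-1}{4\varepsilon}\le\frac1{u_t}\le e^{\varepsilon t}\Big(\frac1b+\frac t2\Big).
\end{equation}
For $\varepsilon t\le2$, this gives $u_t\asymp b/(1+bt)$. Since $\Psi(u)\asymp u(\varepsilon+u)$,
\[
k_t(b)\asymp\frac{1}{(1+bt)^2}\cdot\frac{\varepsilon+b+\varepsilon bt}{\varepsilon+b}\asymp\frac1{(1+bt)^2}.
\]
Also $\int_0^\infty k_t(b)\dd t=b/\Psi(b)\le4/b$. This proves (ii).

Finally, the probability in (iii) equals $\E_x[1-e^{-nX_t}]\le1-e^{-xu_t(1)}\le xp(t)$. The bounds on $p$ follow from \eqref{eq:u}.
\end{proof}

Our policies mark some arrivals and stop at the first marked one. The arrivals under consideration are divided into \emph{groups}, which are either clusters or finitely many independent families. An arrival at $t>0$ is marked with a probability that depends only on the history of its own group and on $(\mathcal{F}_t)$-predictable quantities. For fixed $\omega'$, let $g_t$ be the mean density of marked arrivals, and let $g^{(2)}(s,t)$ be that of marked pairs $s<t$ in the same group. We say that the marking has \emph{overlap at most} $\theta$ if $\int_0^tg^{(2)}(s,t)\dd s\le\theta g_t$.

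\begin{lemma}\label{lem:mark}
If $\int g\le1/4$ and the overlap is at most $1/4$ for every $\omega'$, then $\E\int Z_tg_t\dd t\le2V(Z)$.
\end{lemma}
\begin{proof}
The indicator that the first marked arrival lies in $B$ is at least the number of marked arrivals in $B$, minus the number of marked pairs $s<t$ with $t\in B$. Pairs from different groups have density at most $g_sg_t$, by Mecke's formula or by independence. So the first marked arrival has profile at least $g-g/4-g/4$.
\end{proof}

\subsection{Upper bounds for the exponential kernel}\label{app:upper}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Under the stationary start, call all clusters \emph{ordinary}. Under the mean start, $\mu(r)=\psi+n\lambda e^{-r}$ for $r>0$. By randomization, the agent splits the roots into \emph{ordinary} ones, of rate $\psi$, and \emph{initial} ones, of rate $n\lambda e^{-r}$. She assigns each initial root, with its descendants, uniformly at random to one of $M=\lceil\lambda\rceil$ \emph{families}. The families are independent, and each is distributed as the jump times of $X$ under $\Prob_x$, where $x=\lambda/M\le1$.

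The \emph{age} of an ordinary arrival is the time since its root. The age of a family member is the time since zero.

Fix a timetable policy $\tau$. Splitting $\{\tau\le t\}$ according to the type and age of the arrival $\tau$ splits its profile into predictable parts. Each part is bounded by the mean density of the corresponding arrivals, and their total mass is at most one. We bound the contribution of each part to \eqref{eq:profile} by a separate policy. Below, $c_0$ is a sufficiently small universal constant.

\medskip\noindent\emph{Step 1: arrivals of age greater than $S$.}
Let $f^{\mathrm{old}}$ be this part. For an interval $I$ of length $S$, we count the clusters and families that have such an arrival in $I$. Lemma~\ref{lem:est}(iii) gives
\[
\int_If^{\mathrm{old}}\le\psi\Big(Sp(S)+\int_S^\infty p\Big)+\lambda p(S)\lesssim\psi.
\]
Mark every arrival at $t$ with probability $c_0f^{\mathrm{old}}_t/\lambda$, and take all clusters as the groups. Then $g=c_0f^{\mathrm{old}}$. By \eqref{eq:pairN}, the overlap is at most
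\[
\sup_t\frac{2c_0S}{\lambda}\int_0^tf_s^{\mathrm{old}}e^{-\varepsilon(t-s)}\dd s\lesssim\frac{c_0S\psi}{\lambda}=c_0.
\]
By Lemma~\ref{lem:mark}, this part contributes $\lesssim V(Z)$.

\medskip\noindent\emph{Step 2: ordinary arrivals of age at most $S$.}
Let $\delta=1/(2\sqrt L)$. The part due to ages at most $1/\delta$, roots included, is bounded by $\psi(1+1/\delta)$. After division by $2+1/\delta$, it satisfies the condition of Lemma~\ref{lem:profile}(ii) with $\nu=\psi$. So it contributes at most $(2+2\sqrt L)V(Z)$.

For $\ell\in\{1,2,4,\dots\}$ with $\ell<\delta S$, let $f^\ell$ be the part due to ages in $(\ell/\delta,2\ell/\delta]\cap(0,S]$. A cluster with such an arrival in an interval $I$ has its root in an interval of length $|I|+\ell/\delta$, and it survives beyond age $\ell/\delta$. Therefore
\begin{equation}\label{eq:blocks}
f^\ell\le\psi\ell/\delta,\qquad\int_If^\ell\le\psi(|I|+\ell/\delta)\,p(\ell/\delta)\le4\psi(1+\delta|I|/\ell).
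\end{equation}

We imitate $f^\ell$ with younger clusters. Put $c=c_0\delta$, and mark an ordinary arrival at $t$ whose age lies in $(\ell,2\ell]$ with probability
\[
a_t^\ell=\frac{cf_t^\ell}{\psi\int_\ell^{2\ell}R}\asymp\frac{cf^\ell_t}{\psi\ell}\le c_0.
\]
The denominator $\psi\int_\ell^{2\ell}R$ is the mean density of such arrivals wherever $f^\ell_t>0$. This is true under the mean start as well, because there $f^\ell_t=0$ for $t\le2\ell$. Hence $g=c\sum_\ell f^\ell$.

Consider a marked pair $s<t$ in one cluster, with ages in $(\ell',2\ell']$ and $(\ell,2\ell]$. Then $\ell'\le\ell$ and $s>t-2\ell$. Given $s$, the root ranges over an interval of length $\ell'$, and \eqref{eq:pairC} is at most $4\ell'$. Such pairs thus have density at most
\[
4\psi(\ell')^2a_s^{\ell'}a_t^\ell\lesssim cf_t^\ell\cdot c\,\frac{\ell'}{\psi\ell}f_s^{\ell'}.
\]
Up to a universal constant, the overlap is therefore at most
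\[
c\,\sup_{t,\ell}\ \sum_{\ell'\le\ell}\frac{\ell'}{\psi\ell}\int_{t-2\ell}^tf^{\ell'}.
\]
The terms with $\ell'\le\psi\ell$ sum to at most one, since the total mass is at most one. The other terms have $1\le\ell/\ell'\le\min\{S,1/\psi\}$, so there are $\lesssim L$ of them. By \eqref{eq:blocks}, each is at most $4\ell'/\ell+8\delta$. The overlap is thus $\lesssim c(1+\delta L)\lesssim c_0$. By Lemma~\ref{lem:mark}, $\sum_\ell f^\ell$ contributes at most $2V(Z)/c\lesssim L^{1/2}V(Z)$. This completes the proof for the stationary start.

\medskip\noindent\emph{Step 3: family members of age at most $S$.}
Write this part as $\lambda q_t$, with $q=0$ outside $(0,S]$. The families together have mean density $n\lambda e^{-\varepsilon t}$, so $q\le1$. By Lemma~\ref{lem:est}(iii) and the bound on the total mass,
\begin{equation}\label{eq:q}
\int_u^Sq\le\min\{1/\lambda,p(u)\},\qquad\text{hence}\qquad\int_0^Sq\le1,\qquad\int_0^Ssq_s\dd s\lesssim L.
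\end{equation}
The last bound follows by integrating the first over $u\in(0,S)$ and splitting the integral at $1\vee\lambda$.

Let $\gamma=L^{-1/3}$, $c=c_0\gamma^2$ and $b_t=1/(1+\gamma t)$. Since $x\le1$ and $tb_t\le1/\gamma$, Lemma~\ref{lem:est} gives, for $t\le S$,
\[
m_t:=\E_x[nX_te^{-b_tX_t}]\asymp x(1+tb_t)^{-2}\gtrsim x\gamma^2.
\]
Take the families as the groups, and let $X$ denote the excitation of a family, including the initial term $xe^{-t}$. Mark a family member at $t\le S$ with probability
\[
a_te^{-b_tX_{t-}},\qquad a_t=cxq_t/m_t\lesssim c_0.
\]
Then $g_t=Ma_tm_t=c\lambda q_t$. By the Markov property and Lemma~\ref{lem:est}(i),
\begin{align*}
g^{(2)}(s,t)&=Ma_sa_t\,\E_x\big[nX_se^{-b_sX_s}\,\E_{X_s+1}[nX_{t-s}e^{-b_tX_{t-s}}]\big]\\
&\le Ma_sa_t\,k_{t-s}(b_t)\,\E_x[X_s(X_s+1)e^{-b_sX_s}].
\end{align*}
We have $(y+1)e^{-by/2}\lesssim1/b$ for $y\ge0$ and $b\le1$. Also $\E_x[X_se^{-b_sX_s/2}]\lesssim m_s$ by Lemma~\ref{lem:est}. So the last expectation is $\lesssim m_s(1+\gamma s)$, and
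\[
g^{(2)}(s,t)\lesssim g_t\cdot c\,q_s(1+\gamma s)\Big(\frac{1+tb_t}{1+(t-s)b_t}\Big)^2.
\]

For $s\le t/2$ the fraction is at most $2$. By \eqref{eq:q}, these $s$ contribute $\lesssim c(1+\gamma L)$ to the overlap. For $s>t/2$, use $1+tb_t\le2(1+t)/(1+\gamma t)$ and $\int_{t/2}^tq\le p(t/2)\lesssim1/(1+t)$. These $s$ contribute $\lesssim c(1+t)/(1+\gamma t)\le c/\gamma$. The overlap is therefore
\[
\lesssim c_0(\gamma^2+\gamma^3L+\gamma)\lesssim c_0.
\]
By Lemma~\ref{lem:mark}, this part contributes at most $2V(Z)/c\lesssim L^{2/3}V(Z)$. Adding the three steps completes the proof for the mean start.
\end{proof}

\subsection{Lower bounds for the exponential kernel}\label{app:lower}

The rewards below take geometrically growing values on increasingly rare events, as is common in lower bounds for dependent observations (cf.\ \cite{HK92,ISW20}).

\medskip
\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
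Since $\Gamma\ge1$, we may assume $L\ge3$. Let $\ell$ run over the powers of two in $[1\vee\lambda,S]$. There are $J\asymp L$ of them, and the largest, $\ell_*$, exceeds $S/2$. Put
\[
W_\ell=\bigcup_{i=1}^{\ell_*/\ell}[i\ell,i\ell+1/\ell)\quad\text{(stationary start)},\qquad
W_\ell=[\ell,\ell+1/\ell)\quad\text{(mean start)},
\]
and let $z=\max_\ell\ell1_{W_\ell}$. This reward vanishes after $T=2S$.

\medskip\noindent\emph{Step 1: the value with a timetable.}
Let $Y$ be the number of points of a cluster in an interval of ages of length $1/\ell$ contained in $(0,2\ell]$, where age is now always the time since the root. Then $\E[Y]\asymp1/\ell$. By \eqref{eq:pairC}, $\E[Y^2]\le\E[Y]+(2+2\ell)/\ell^2\lesssim1/\ell$. Hence $\Prob(Y>0)\ge(\E[Y])^2/\E[Y^2]\gtrsim1/\ell$.

The set $W_\ell$ contains such an interval for every root in $(0,\ell_*)$ under the stationary start, and for every root in $(0,1)$ under the mean start. In both cases, the expected number of these roots is $\gtrsim\lambda$. The number of clusters that meet $W_\ell$ is thus Poisson distributed with mean $\gtrsim\lambda/\ell$. Since $\lambda\le\ell$, we get $\Prob(N(W_\ell)>0)\gtrsim\lambda/\ell$. The maximum of distinct powers of two is at least half their sum, so
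\begin{equation}\label{eq:prophet}
V^*(z)\ge\frac12\sum_\ell\ell\,\Prob(N(W_\ell)>0)\gtrsim\lambda J.
\end{equation}

\medskip\noindent\emph{Step 2: the value without a timetable.}
Write $\Lambda_t=\psi+n\bar X_{t-}$, where $\bar X$ is the total excitation. Then $\E[\bar X_0]=\lambda$, and $\bar X_t-\int_0^t(\psi-\varepsilon\bar X_s)\dd s$ is a martingale. For every policy $\tau$, it follows that $\E[\bar X_{\tau\wedge T}]\le\lambda+\psi T=3\lambda$. For $K\ge1$, we have pathwise
\[
z(\tau)\le K\bar X_{\tau\wedge T}+\sum_{t\in N,\,t>0}\big(z(t)-K\bar X_{t-}\big)^+.
\]
Put $b_\ell=\min\{1,K/\ell\}$, so that $(\ell-Ky)^+\le\ell e^{-b_\ell y}$ for $y\ge0$. Compensating the sum gives
\begin{equation}\label{eq:gambler}
V(z)\le3K\lambda+\sum_\ell\ell\int_{W_\ell}\E\big[(\psi+\bar X_t)e^{-b_\ell\bar X_t}\big]\dd t.
\end{equation}

The process $\bar X$ is the sum of the excitations of the ordinary clusters and, under the mean start, of the families. The function $y\mapsto ye^{-by}$ is subadditive on $[0,\infty)$. By Lemma~\ref{lem:est}, for $b\le1$,
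\[
\E\big[(\psi+\bar X_t)e^{-b\bar X_t}\big]\le
\begin{cases}
5\psi/b&\text{(stationary start)},\\
5\psi/b+\lambda k_t(b)&\text{(mean start)}.
\end{cases}
\]

Under the stationary start, $|W_\ell|\le S/\ell^2$ and $1/b_\ell\le1+\ell/K$. The sum in \eqref{eq:gambler} is then at most $5\lambda\sum_\ell(1/\ell+1/K)\lesssim\lambda(1+J/K)$. Taking $K=J^{1/2}$ gives $V(z)\lesssim\lambda J^{1/2}$.

Under the mean start, $|W_\ell|=1/\ell$ and $1/b_\ell\le\ell$. On $W_\ell$, Lemma~\ref{lem:est}(ii) gives $k_t(b_\ell)\lesssim\ell^{-2}+K^{-2}$. The sum in \eqref{eq:gambler} is then
\[
\lesssim\sum_\ell\big(\psi\ell+\lambda\ell^{-2}+\lambda K^{-2}\big)\lesssim\lambda(1+J/K^2).
\]
Taking $K=J^{1/3}$ gives $V(z)\lesssim\lambda J^{1/3}$.

Together with \eqref{eq:prophet}, these bounds yield $\Gamma\gtrsim L^{1/2}$ and $\Gamma\gtrsim L^{2/3}$, respectively.
\end{proof}

\end{document}
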